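# Minimax Rates for the Conditional Hazard Function with Multifractal Weakly Dependent Functional Data, and the Price of a Global Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a conditional hazard function can be estimated when the functional covariate has an arbitrary law whose support has finite upper box dimension. The conditional law is Hölder of order at most one in the covariate and at most two in time. The data satisfy an exponential covariance inequality, which allows non-mixing quasi-associated sequences. We find the minimax $L^p$ risk up to logarithmic factors and attain it with data-driven local bandwidths. Its lower exponent is given by a formula in the $L^q$ spectrum of the covariate law. For compactly supported laws on $\mathbb R^d$ and $1\le p\le2$, the formula holds for every order of smoothness in the covariate. For reverse doubling laws whose spectrum exists and is differentiable, and $1\le p\le 2$, we also find the exact worst-case exponent of the best global bandwidths in a polynomial grid. It is minimax if and only if the spectrum is linear on an explicit interval.

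**Keywords:** conditional hazard function; minimax rate; multifractal spectrum; bandwidth selection; quasi-associated functional data

**MSC:** 62G05; 62G20; 62M10; 28A80

## 1. Introduction

In nonparametric statistics for functional data, the information available near a curve is measured by the probability of a small ball around it. Kernel theory in this setting was developed by Ferraty and Vieu [2] and by Ferraty, Mas and Vieu [3]. The covariance conditions of Doukhan and Louhichi [4] and Bulinski and Suquet [5] allow it to reach time series that are not mixing.

Belguerna et al. [1] study the kernel conditional hazard estimator under quasi-association, assuming that ratios of small ball probabilities converge. They raise the question of bandwidth selection and adaptive strategies. Their simulated curves are driven by an autoregression with coefficient $0.1$ and binomial innovations. The stationary law of that process is a singular self-similar measure, and its small ball probabilities follow different powers of the radius at different points. This example suggests two questions. What is the best possible rate for such a covariate? Can one pair of bandwidths, chosen for instance by cross-validation, attain it?

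Stone [6] found the optimal rates for designs with a regular density. Upper bounds in terms of the box dimension of the support are due to Kulkarni and Posner [7] and Hamm and Steinwart [8], among others. Rates governed by small ball probabilities were obtained by Gaïffas [9], Kpotufe and Garg [10], Chagny and Roche [11], and Schmidt-Hieber and Zamolodtchikov [12]. Our local balance between bias and variance follows these works. Härdle and Marron [13] proved that cross-validation matches the best global bandwidth for regular designs, and Schafgans and Zinde-Walsh [14] recently studied kernel regression with singular designs.

In approximation theory, Kesseböhmer and Niemann [15] related Kolmogorov widths to the $L^q$ spectrum, building on the partitions of Birman and Solomyak [16]. With Zhu [17], they did the same for quantization. Their critical equation has the same form as ours, and they are the closest predecessors of Theorems 2 and 3. To our knowledge, neither the statistical minimax exponent of a general design nor the exponent of the best global bandwidth has been identified, even for independent data.

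We answer both questions under the assumptions of Section 3.1. The minimax rate has the classical form, but the dimension in it depends on the smoothness and on the loss. Global bandwidths see a second dimension, which is larger unless the spectrum is linear on the relevant interval. Consider the covariate process of [1], with a conditional density that is Lipschitz in the curve and of order two in time. The minimax $L^2$ exponent lies between $0.300$ and $0.301$, whereas the best global bandwidths give exactly $2/7$.

Section 2 introduces the model and the estimators. Section 3 contains the assumptions and the main results. Section 4 treats confidence bounds and autoregressive curves, and Section 5 concludes. The lemmas are proved in Appendices A and B.

## 2. The Model

Let $Z_i=(S_i,T_i)$, $i\in\mathbb Z$, be strictly stationary in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Let $\mu$ be the law of $S_0$ and $\mathcal X$ its support. Write $\phi_s(r)=\mu(B(s,r))$ for closed balls, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$.

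Let $G^s$ and $g^s$ be the conditional distribution function and density of $T_0$ given $S_0=s$. We fix a time $t$ and estimate the function
$$s\longmapsto\lambda^s=\frac{g^s(t)}{1-G^s(t)}.$$

For $\theta=(\theta_K,\theta_H)$ put $K_i=K(\|s-S_i\|/\theta_K)$ and $N=\sum_{i=1}^nK_i$. Let $H_i$ and $H_i'$ be the values of $H$ and $H'$ at $(t-T_i)/\theta_H$. The estimator of [1], truncated at $\log n$, is
$$\widehat g_\theta=\frac{\sum K_iH_i'}{\theta_HN},\qquad \widehat G_\theta=\frac{\sum K_iH_i}{N},\qquad \widehat\lambda^s_\theta=\min\Big\{\frac{\widehat g_\theta}{1-\widehat G_\theta},\log n\Big\}.$$
A ratio with zero denominator is set to zero.

We select $\theta$ separately at each $s$, by the method of [18,19]. Let $\Theta_n=\{2^{1-j}:0\le j\le\log^{3/2}n\}^2$ and
$$\widehat F_\theta=(\widehat g_\theta,\widehat G_\theta),\qquad \widehat\sigma(\theta)=\frac{\log^2n}{\sqrt{\theta_HN}},\qquad \widehat\Theta=\{\theta\in\Theta_n:\widehat\sigma(\theta)\le1\},$$
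with $\widehat\sigma=\infty$ when $N=0$. With $|\cdot|$ the maximum norm and $\vee$ the coordinatewise maximum, set
$$\widehat V(\theta)=\max_{\theta'\in\widehat\Theta}\big(|\widehat F_{\theta\vee\theta'}-\widehat F_{\theta'}|-2\widehat\sigma(\theta')\big)_+ .$$
Let $\widehat\theta(s)$ minimize $\widehat V+\widehat\sigma$ over $\widehat\Theta$, and put $\widetilde\lambda^s=\widehat\lambda^s_{\widehat\theta(s)}$. This estimator uses no knowledge of $\mu$, the smoothness or the dependence.

Given smoothness orders $\gamma_1$ in $s$ and $\gamma_2$ in time, put $\kappa=\gamma_1(2+1/\gamma_2)$ and
$$r_n(s)=\min\{r>0:nr^\kappa\phi_s(r)\ge1\},\qquad \varepsilon_n(s)=r_n(s)^{\gamma_1}.$$

**Definition 1.** The spectrum of $\mu$ is
$$M(u)=\limsup_{r\to0}\frac{\log\int\phi_s(r)^{-u}\,\mu(ds)}{\log(1/r)},\qquad u\ge0. \tag{1}$$
For $p\ge1$, let $u_p=\sup\{u:M(u)+\kappa u<p\gamma_1\}$ and
$$D_p=\frac{p\gamma_1}{u_p}-\kappa,\qquad D_p^{\rm gl}=\inf_{0<u<p/2}\frac{M(u)+\gamma_1(p-2u)}{u}.$$

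The function $M$ is the integral form of the $L^q$ spectrum at $q=1-u$. It is convex and nondecreasing, and $M(0)=0$.

## 3. Main Results

### 3.1. Assumptions

**(H1)** $\mathcal X$ has diameter at most $1$. For some $d<\infty$, it can be covered by $O(r^{-d})$ balls of radius $r$.

**(H2)** We have $0<\gamma_1\le1$ and $0<\gamma_2\le2$. For all $s,s'\in\mathcal X$ and $v\in\mathbb R$,
$$|g^s(v)-g^{s'}(v)|+|G^s(v)-G^{s'}(v)|\le L\|s-s'\|^{\gamma_1}. \tag{2}$$
The Hölder norm of order $\gamma_2$ of $g^s$ is at most $L$, and $1-G^s(t)\ge1/L$. Hölder norms include the suprema of all derivatives of lower order.

**(H3)** For every finite set $I$ of nonpositive integers, every $j\ge1$, and all Lipschitz $f_1,f_2$ bounded by $1$,
$$|\mathrm{Cov}(f_1(Z_i,i\in I),f_2(Z_j))|\le L|I|(1+\mathrm{Lip}f_1)(1+\mathrm{Lip}f_2)e^{-j/L}.$$
Product spaces carry the sum of the distances.

**(H4)** $K:[0,\infty)\to[0,1]$ is Lipschitz and nonincreasing, with $K(1/2)>0=K(1)$. The distribution function $H$ has an even Lipschitz density $H'$ supported in $[-1,1]$.

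**(H5)** For some $\tau\in(0,1)$, we have $\phi_s(\tau r)\le\phi_s(r)/2$ for all $s\in\mathcal X$ and $r\le1$ (reverse doubling). On $(0,1)$, (1) is a limit and $M$ is differentiable.

We fix the law of the whole sequence $(S_i)$ and suppose that it satisfies (H3) on its own. Let $\mathcal P$ be the set of stationary laws of $(Z_i)$ that have this covariate process and satisfy (H2) and (H3). The constant $L$ is fixed and sufficiently large. The minimax risk is
$$R_{n,p}=\inf_{\check\lambda}\sup_{\mathcal P}\big(\mathbb E\|\check\lambda-\lambda\|_p^p\big)^{1/p}.$$
The constants $c,C>0$ do not depend on $n$, $s$ or the element of $\mathcal P$. Throughout, $n$ is large.

### 3.2. Comments on the Assumptions

The diameter bound in (H1) is a normalization. It gives $n^{-1/\kappa}\le r_n\le1$ and $(2,2)\in\widehat\Theta$. Condition (H3) follows from quasi-association with exponentially decreasing coefficients, as assumed in [1]. Condition (H4) admits the biweight kernels of the simulation in [1]. Condition (H5) is used only for global bandwidths. We assume no convergence of small ball ratios and no bound on joint small ball probabilities.

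If $\mathcal X$ is partitioned into $J$ sets of diameter at most $r$, then $\int\phi_s(r)^{-1}d\mu\le J$. Jensen's inequality thus gives $M(u)\le du$ on $[0,1]$. For $p\le2$, it follows that $u_p<p/2$ and
$$M(u_p)+\kappa u_p=p\gamma_1,\qquad D_p=M(u_p)/u_p. \tag{3}$$

### 3.3. The Rates of Convergence

#### 3.3.1. The Minimax Risk

**Theorem 1.** *Under (H1)–(H4), for $1\le p<\infty$,*
$$\frac{c\|\varepsilon_n\|_p}{\log^2n}\le R_{n,p}\le\sup_{\mathcal P}\big(\mathbb E\|\widetilde\lambda-\lambda\|_p^p\big)^{1/p}\le C\|\varepsilon_n\|_p\log^3n .$$
*Moreover, $\widetilde\lambda^s-\lambda^s=O(\varepsilon_n(s)\log^3n)$ almost completely at every $s\in\mathcal X$.*

The proof rests on four lemmas.

**Lemma 1.** *Let $A>0$, $0\le f\le1$ and $\mathrm{Lip}f\le\exp(\log^{3/2}n)$. With probability at least $1-n^{-A}$,*
$$\Big|\sum_{i=1}^nf(Z_i)-n\mathbb Ef(Z_0)\Big|\le\sqrt{n\mathbb Ef(Z_0)\log^3n}+\log^3n .$$

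**Lemma 2.** *Put*
$$\widehat\Delta(\theta)=1\wedge\big(\theta_K^{\gamma_1}+\theta_H^{\gamma_2}+\widehat\sigma(\theta)\big),\qquad \Delta(\theta)=1\wedge\Big(\theta_K^{\gamma_1}+\theta_H^{\gamma_2}+\big(n\theta_H\phi_s(\theta_K/2)\big)^{-1/2}\Big).$$
*For each $s\in\mathcal X$ and $A>0$, with probability at least $1-n^{-A}$, all $\theta\in\Theta_n$ satisfy*
$$|\widehat\lambda_\theta^s-\lambda^s|+|\widetilde\lambda^s-\lambda^s|\le C\widehat\Delta(\theta)\log n,\qquad \widehat\Delta(\theta)\le C\Delta(\theta)\log^2n .$$

**Lemma 3.** *Let $0<r\le1$ and let $\nu$ be a probability on $\mathcal X$. There are finitely many functions $\psi_k:\mathcal X\to[0,1]$ with the following properties:*

- *the sets $\{\psi_k>0\}$ are disjoint and have diameter at most $r$;*
- *$\mathrm{Lip}\,\psi_k\le\Lambda/r$, where $\Lambda=C\log(2/r)\ge1$;*
- *the core $\mathcal C=\bigcup_k\{\psi_k=1\}$ has $\nu(\mathcal C)\ge9/10$.*

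Fix a smooth compactly supported density $g_0$, symmetric about $t$ and equal to $1/4$ on $[t-1,t+1]$. Fix a smooth even function $b$ supported in $[-1,1]$, with $\int b=0$ and $|b|\le b(0)=1$. For $\omega_k\in\{0,1\}$, let $f_\omega=\sum\omega_k\psi_k$ and
$$g_\omega^s(v)=g_0(v)+\delta f_\omega(s)\,b\Big(\frac{v-t}{a}\Big),\qquad \delta=\tfrac18(r/\Lambda)^{\gamma_1},\quad a=\delta^{1/\gamma_2}. \tag{4}$$
Under $P_\omega$, the $T_i$ are independent given the covariates, with densities $g_\omega^{S_i}$. By symmetry, $\lambda^s=\frac12+2\delta f_\omega(s)$.

**Lemma 4.** *Every $P_\omega$ belongs to $\mathcal P$, and $R_{n,p}^p\ge c\,\delta^p\mu(r_n>r)$.*

**Proof of Theorem 1.** Round $(2r_n(s),\varepsilon_n(s)^{1/\gamma_2})$ up to a point $\theta\in\Theta_n$. Then $\Delta(\theta)\le C\varepsilon_n(s)$, so Lemma 2 gives the almost complete rate. It also gives the upper bound, because the error never exceeds $\log n$ and $\varepsilon_n\ge n^{-1/2}$.

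For the lower bound, sum over the $O(\log n)$ dyadic $r\in[n^{-1/\kappa}/2,1]$ and use Lemma 4:
$$\|\varepsilon_n\|_p^p\le\sum_r(2r)^{p\gamma_1}\mu(r_n>r)\le C(\log n)^{1+p\gamma_1}R_{n,p}^p .\qquad\square$$

#### 3.3.2. The Minimax Exponent

**Theorem 2.** *Under (H1)–(H4), for $1\le p<\infty$,*
$$\liminf_{n\to\infty}\frac{-\log R_{n,p}}{\log n}=\frac{u_p}{p}=\frac{1}{2+1/\gamma_2+D_p/\gamma_1}. \tag{5}$$
*If $p\le2$ and (1) is a limit on $(0,1)$, then (5) is a limit.*

**Proof of Theorem 2.** Combine Theorem 1 with Lemma 6 below, whose proof uses Lemma 5. $\square$

**Lemma 5.** *Let $\eta>0$. The following hold for small $r$.*

*(a) $\mu\{\phi_s(r)<r^{M'(0+)+\eta}\}\le r^c$.*

*(b) If (1) is a limit on $(0,1)$ and $\alpha=M'(u)$ exists at $u\in(0,1)$, then $\mu\{\phi_s(r)\le r^{\alpha-\eta}\}\ge r^{\alpha u-M(u)+\eta}$.*

**Lemma 6.** *For every $\gamma_1>0$, both assertions of Theorem 2 hold with $\|\varepsilon_n\|_p$ in place of $R_{n,p}$.*

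When the curves are described by finitely many coordinates, the restriction $\gamma_1\le1$ can be removed.

**Theorem 3.** *Let $\mathcal H=\mathbb R^d$, $1\le p\le2$ and $\gamma_1>1$. Replace (2) by the condition that $s\mapsto g^s(v)$ and $s\mapsto G^s(v)$ extend to $\mathbb R^d$ with Hölder norms of order $\gamma_1$ at most $L$. Keep the rest of (H1)–(H4). Then both assertions of Theorem 2 hold.*

**Lemma 7.** *In this setting, $R_{n,p}^p\le Cn^{-u}\log n$ for each $0<u<u_p$.*

**Proof of Theorem 3.** Take a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on a set of volume at least $9/10$. Use $\psi_k(s)=\psi(\sqrt d\,(s-s_0)/r-k)$, $k\in\mathbb Z^d$, and $\Lambda=1$ in (4). Averaging over $s_0$ gives a shift with $\nu(\mathcal C)\ge9/10$.

The functions $\delta f_\omega$ have bounded Hölder norms of order $\gamma_1$, so the proof of Lemma 4 applies. The dyadic summation above gives $R_{n,p}\ge c\|\varepsilon_n\|_p/\log n$. Lemmas 6 and 7 finish the proof. $\square$

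#### 3.3.3. Global Bandwidths

In the next theorem, the bandwidths may be chosen with knowledge of the actual loss. The lower bound therefore covers cross-validation and every other selector on the grid.

**Theorem 4.** *Assume (H1)–(H5) and $1\le p\le2$.*

*(i) Fix $A>0$. Let $\Gamma_n\subset(0,n^{-1/A}]^2$ be a nonempty set of at most $n^A$ pairs, which may depend on $S_1,\dots,S_n$. Then*
$$\sup_{\mathcal P}\Big(\mathbb E\min_{\theta\in\Gamma_n}\|\widehat\lambda_\theta-\lambda\|_p^p\Big)^{1/p}\ge n^{-\gamma_1/(\kappa+D_p^{\rm gl})-o(1)}.$$

*(ii) Let $r=n^{-1/(\kappa+D_p^{\rm gl})}$, and round $(2r,r^{\gamma_1/\gamma_2})$ up to $\theta^\circ\in\Theta_n$. The maximal risk of $\widehat\lambda_{\theta^\circ}$ is at most $n^{-\gamma_1/(\kappa+D_p^{\rm gl})+o(1)}$.*

*(iii) We have $D_p^{\rm gl}\ge D_p$, with equality if and only if $M$ is linear on $[0,p/2)$.*

The first step is a lower bound for the error that holds with fixed probability, however uneven the weights are. In model (4), let $w_i=K_i/N$, let $m$ be the number of positive weights, and put
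$$\beta=\int H'(z)\,b(\theta_Hz/a)\,dz,\qquad \Upsilon=\delta\Big(1-\beta\sum w_if_\omega(S_i)\Big)\ge0 .$$

**Lemma 8.** *Suppose that $f_\omega(s)=1$ and $\theta_H$ is small. Given the covariates, with $P_\omega$-probability at least $c$,*
$$|\widehat\lambda_\theta^s-\lambda^s|\ge c\big(\Upsilon+1\wedge(m\theta_H)^{-1/2}\big).$$

Write $y^*=D_p^{\rm gl}+2\gamma_1=\inf_{0<u<p/2}(M(u)+p\gamma_1)/u$. Note that $y^*\ge M'(0+)+2\gamma_1$.

**Lemma 9.** *Let $M'(0+)<y<y^*$ and $r=n^{-1/(y+\gamma_1/\gamma_2)}$. Choose the $\omega_k$ as independent fair bits. For suitable functions $\psi_k$, with probability tending to one,*
$$\min_{\theta\in\Gamma_n}\|\widehat\lambda_\theta-\lambda\|_p\ge c\delta.$$

**Proof of Theorem 4.** Part (i) follows from Lemma 9 by letting $y\uparrow y^*$.

For (ii), we have $n\theta_H^\circ\ge r^{-y^*}$. For $0<u<p/2$, Lemma 2 bounds the $p$-th power of the risk by
$$n^{o(1)}\Big(r^{p\gamma_1}+r^{y^*u}\int\phi_s(r)^{-u}d\mu\Big).$$
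By the definition of $y^*$, the quantity $y^*u-M(u)$ can be made arbitrarily close to $p\gamma_1$.

For (iii), consider
$$\frac{M(u)+\gamma_1(p-2u)}u-D_p=\Big(\frac{M(u)}u-D_p\Big)+\gamma_1\Big(\frac pu-2\Big).$$
For $u\le u_p$, this is at least $p\gamma_1/u_p-2\gamma_1-D_p=\gamma_1/\gamma_2>0$. For $u_p\le u<p/2$, both terms are nonnegative, by (3) and convexity. The infimum is therefore zero exactly when $M(u)/u\to M(u_p)/u_p$ as $u\uparrow p/2$. For a convex function vanishing at $0$, this means linearity on $[0,p/2)$. $\square$

## 4. Application and Numerical Values

### 4.1. Confidence Bounds

**Corollary 1.** *Assume (H1)–(H4).*

*(i) Suppose that $\gamma_1,\gamma_2$ are known, and let $s\in\mathcal X$ and $A>0$. With probability at least $1-n^{-A}$, uniformly over $\mathcal P$, the interval*
$$\widetilde\lambda^s\pm\log^2n\,\min_{\theta\in\Theta_n}\widehat\Delta(\theta)$$
*contains $\lambda^s$ and has length at most $C\varepsilon_n(s)\log^4n$.*

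*(ii) Suppose that (H5) holds, $p=\gamma_2=2$, and $M$ is not linear on $[0,1)$. Let the $T_i$ be independent $\mathcal N(t,1)$ variables, independent of the curves. For $\mu$-almost every $s$, the coverage of $\widehat\lambda^s_{\theta^\circ}\pm\widehat\sigma(\theta^\circ)$ tends to zero.*

The normal intervals of [1] have half-width at most $C(\widehat\lambda^s_\theta/(\theta_HN))^{1/2}\le\widehat\sigma(\theta)$. Thus (ii) also applies to them at the bandwidths $\theta^\circ$.

**Proof.** Part (i) follows from Lemma 2 with the pair used for Theorem 1.

For (ii), Theorem 4 gives $D_2^{\rm gl}>D_2\ge M'(0+)$. By Lemma 5(a) and Borel–Cantelli along dyadic radii, $\phi_s(r)\ge r^{M'(0+)+o(1)}$ almost everywhere. Inequality (A2) below then gives $\widehat\sigma(\theta^\circ)=o(r^{\gamma_1})$ in probability. The smoothed distribution function at $t$ equals $1/2$, and the smoothed density is at most $g^s(t)-cr^{\gamma_1}$. By (A1), $\widehat\lambda^s_{\theta^\circ}\le\lambda^s-cr^{\gamma_1}$ with probability tending to one. $\square$

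### 4.2. Autoregressive Curves

Let $W_i=\rho W_{i-1}+\xi_i$ be stationary, with $0<\rho<1$. The $\xi_i$ are independent, identically distributed, nondegenerate and finitely valued. Let $S_i=\Xi(W_i)$ with $\Xi$ bi-Lipschitz, and rescale the norm so that $\mathcal X$ has diameter $1$.

The design of [1] has $\rho=0.1$, $\xi_i\sim\mathrm{Bin}(10,1/4)$, and curves $\cos(wx)+\sin(w+x)+0.7wx$. They are compared through their derivatives in $L^2[0,\pi]$, so
$$\Xi(w)(x)=-w\sin(wx)+\cos(w+x)+0.7w .$$
This function is analytic in $x$, and its mean over the real line is $0.7w$. Hence $\Xi$ is injective. Its derivative in $w$ is never the zero function: it is unbounded in $x$ for $w\ne0$, and equals $0.7-\sin x$ for $w=0$. Thus $\Xi$ is bi-Lipschitz on compact intervals.

We use four published facts about the self-similar law of $W_0$.

- Its $L^q$ spectrum, defined through sums over grid intervals, exists as a limit for $q>0$ [20].
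- If $1/\rho$ is a Pisot number (integers included) and $\xi_0$ is integer valued, the system is of finite type [21]. The spectrum is then differentiable for $q>0$ [22].
- For fair bits $\xi_i$ and a Pisot number $1/\rho<2$, the entropy of $\sum_{j<m}\rho^j\xi_j$ is less than $m\log(1/\rho)$ for large $m$ [23].
- For fair bits and transcendental $\rho>1/2$, the local dimension equals $1$ almost everywhere [24].

**Corollary 2.** *For these designs, under (H2) and (H4), $R_{n,p}=n^{-\gamma_1/(\kappa+D_p)+o(1)}$ for $1\le p\le2$. In the following cases (H5) also holds.*

*(a) For the design of [1], with $\gamma_1=1$ and $\gamma_2=p=2$, the minimax exponent belongs to $(0.300,0.301)$. The exponent of the best global bandwidths is $2/7$.*

*(b) Let the $\xi_i$ be fair bits and $1/2<\rho<1$. If $\rho$ is transcendental, then $D_2=D_2^{\rm gl}=1$. If $1/\rho$ is a Pisot number, such as the golden ratio, then $D_2<D_2^{\rm gl}\le1$.*

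Whether a global bandwidth can attain the minimax exponent thus depends on the arithmetic of the autoregressive coefficient.

**Proof.** Bi-Lipschitz maps preserve $M$ and, up to constants, our assumptions. We may therefore take $\mu$ to be the law of $W_0$, rescaled to diameter $1$. Then (H1) holds with $d=1$. Condition (H3) holds because $W_j-\rho^jW_0$ is independent of the past at time $0$.

Let $\pi_m$ be the law of $\sum_{j<m}\rho^j\xi_j$. Then $\mu$ is a mixture, with weights $\pi_m(x)$, of copies of itself of diameter $\rho^m$. Choose $\rho^m\in(\rho r/2,r/2]$. For $\tau\le1/2$, each copy that meets $B(s,\tau r)$ lies in $B(s,r)$. Since $\mu$ has no atoms, each copy gives mass at most $1/2$ to $B(s,\tau r)$ when $\tau$ is small. This proves reverse doubling.

By (A3) below, $M(u)$ is the growth exponent of $\sum_Q\mu(Q)^{1-u}$ over grid intervals, for $0<u<1$. The first two facts then give the limit in (5), and (H5) in the Pisot cases.

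Each copy meets a bounded number of grid intervals of length $\rho^m$. Also, $\sum_x\pi_m(x)^{1-u}$ is submultiplicative in $m$. Hence, for every $m$,
$$M(u)\le\frac{\log\sum_x\pi_m(x)^{1-u}}{m\log(1/\rho)}. \tag{6}$$

(a) Let $p_k$ be the binomial probabilities. The copies with digits in $\{0,\dots,9\}$ have $c\rho^m$-separated endpoints, so each grid interval meets boundedly many of them. Together with (6), this gives
$$\log_{10}\sum_{k=0}^{9}p_k^{1-u}\le M(u)\le\log_{10}\sum_{k=0}^{10}p_k^{1-u}.$$
At $u=0.6$ both sums lie in $(3.139,3.144)$, so $0.496<M(0.6)<0.498$. The equation $M(u_2)+2.5u_2=2$ then gives $0.6<u_2<0.602$.

Next, $\prod_{k\le9}p_k>10^{-20}$. The inequality of arithmetic and geometric means gives $M(u)\ge1-2(1-u)$, so $D_2^{\rm gl}\ge1$. Since $M(u)\le u$, equality holds.

(b) In the transcendental case, local dimension $1$ gives a lower limit of at least $u$ in (1). Thus $M(u)=u$ on $[0,1]$. In the Pisot case, (6) and the entropy bound give $M'(0+)<1$. The support is an interval and each copy has weight at least $2^{-m}$, so $\sum_Q\mu(Q)^{1-u}\ge c\rho^{-m}2^{-m(1-u)}$. Hence $M(1-)=1$, and $M$ is not linear. Theorem 4(iii) concludes. $\square$

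These are worst-case exponents over the Hölder class. They do not describe the particular regression function simulated in [1].

## 5. Conclusion and Some Perspectives

Under (H1)–(H4), the spectrum of the covariate law determines the minimax exponent, and a kernel estimator with local bandwidths attains it. Under (H5) and for $p\le2$, any curvature of the spectrum on $[0,p/2)$ costs a power of $n$ to every global selector covered by Theorem 4.

Several questions remain. We have not optimized the logarithmic factors. The estimator behind Theorem 3 uses $\mu$ and the smoothness, and an adaptive version would be useful. Our lower bounds require finite box dimension, so they do not cover covariates such as Brownian motion.

## Appendix A

**Proof of Lemma 1.** We use Newman's comparison of characteristic functions [25]. Split $\{1,\dots,n\}$ into residue classes modulo $q=\lceil4L\log^{3/2}n\rceil$. Let $U$ be the centered sum over a class of size $n'$, and $U^*$ the corresponding sum of independent copies. Telescoping, and applying (H3) to real and imaginary parts, gives
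$$|\mathbb Ee^{izU}-\mathbb Ee^{izU^*}|\le Cn^2(1+|z|)^2\exp(-2\log^{3/2}n).$$

For $0\le x\le n$, choose a smooth $\chi$ between the indicators of $[-x,x]$ and $[-x-1,x+1]$, with $\int(1+|z|)^2|\widehat\chi(z)|dz\le Cn$. Fourier inversion gives
$$\mathbb P(|U|>x+1)\le\mathbb P(|U^*|>x)+n^{-A-1}.$$
By Bernstein's inequality, the last probability is at most $n^{-A-1}$ for $x=C(\sqrt{n'\mathbb Ef\log n}+\log n)$. Summing over the classes bounds the deviation by $C(\sqrt{qn\mathbb Ef\log n}+q\log n)$. Since $q\log n=o(\log^3n)$, the lemma follows. $\square$

**Proof of Lemma 2.** Let $F=(g^s(t),G^s(t))$ and
$$\overline F_\theta=\frac{1}{\mathbb EK_1}\,\mathbb E\Big[K_1\int H'(z)\,(g^{S_1},G^{S_1})(t-\theta_Hz)\,dz\Big].$$
Smoothing in the covariate changes the pair by at most $C\theta_K^{\gamma_1}$, and smoothing in time changes it by at most $C\theta_H^{\gamma_2}$. Each bound is uniform in the other variable. Let $e(\theta)$ be their sum. The pairs $\theta\vee\theta'$ and $\theta'$ differ only in coordinates where both are bounded by $\theta$. Therefore
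$$|\overline F_\theta-F|\le e(\theta),\qquad|\overline F_{\theta\vee\theta'}-\overline F_{\theta'}|\le2e(\theta).$$

Apply Lemma 1 to $K_i$, $K_iH_i$ and $K_iH_i'/\|H'\|_\infty$, for all $\theta\in\Theta_n$, and work on the resulting event. If $\theta\in\widehat\Theta$, then $\theta_HN\ge\log^4n$, and so $N/2\le n\mathbb EK_1\le2N$. Since $\mathbb EK_1H_1'\le L\theta_H\mathbb EK_1$,
$$|\widehat F_\theta-\overline F_\theta|\le C\sqrt{\log^3n/(\theta_HN)}\le\widehat\sigma(\theta),\qquad\theta\in\widehat\Theta. \tag{A1}$$
Also $\mathbb EK_1\ge K(1/2)\phi_s(\theta_K/2)$. Whenever $n\theta_H\phi_s(\theta_K/2)\ge\log^4n$, it follows that
$$\widehat\sigma(\theta)\le C\log^2n\,\big(n\theta_H\phi_s(\theta_K/2)\big)^{-1/2}. \tag{A2}$$
This proves the second inequality of the lemma, which is trivial in the remaining case.

The function $\widehat\sigma$ is nonincreasing in each bandwidth, so (A1) gives $\widehat V(\theta)\le2e(\theta)$ on $\widehat\Theta$. Passing through $\widehat F_{\theta\vee\widehat\theta}$ and $\widehat F_\theta$, and using the minimality of $\widehat\theta$, we get
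$$|\widehat F_{\widehat\theta}-F|\le\widehat V(\theta)+2\widehat\sigma(\widehat\theta)+\widehat V(\widehat\theta)+3\widehat\sigma(\theta)+e(\theta)\le7e(\theta)+5\widehat\sigma(\theta).$$
If $\widehat\Delta(\theta)$ is below a small constant, both hazard errors are at most $C\widehat\Delta(\theta)$, because $1-G^s(t)\ge1/L$. Otherwise the trivial bound $\log n$ suffices. $\square$

**Proof of Lemma 3.** We use the exponential shifts of Miller, Peng and Xu [26]. Take an $r/4$-net $x_1,\dots,x_J$ with $2\le J\le Cr^{-d}$, allowing repetitions. Let $\zeta_k$ be independent exponential variables of mean $h=r/(4\log(20J))$. Put
$$\varphi_k(s)=\zeta_k-\|s-x_k\|-\max_{j\ne k}(\zeta_j-\|s-x_j\|),\qquad\psi_k=1\wedge(20\varphi_k/h)_+ .$$
The sets $\{\psi_k>0\}$ are disjoint, and $\mathrm{Lip}\,\psi_k\le40/h$. With probability at least $19/20$, all $\zeta_k\le r/4$. In that case $\{\psi_k>0\}\subset B(x_k,r/2)$.

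The lack of memory of $\zeta_k$ gives $\mathbb P(\varphi_k(s)>h/20)\ge e^{-1/20}\mathbb P(\varphi_k(s)>0)$. Summing over $k$ gives $\mathbb P(s\in\mathcal C)\ge19/20$. By Fubini's theorem, some realization has all the required properties. $\square$

**Proof of Lemma 4.** Since $|f_\omega(s)-f_\omega(s')|\le1\wedge(\Lambda\|s-s'\|/r)$ and $\delta a^{-\gamma_2}=1$, condition (H2) holds. Moreover, $\int|g_\omega^s-g_\omega^{s'}|\le C\|s-s'\|^\gamma$ with $\gamma=\gamma_1\wedge1$.

To check (H3), replace $f_1,f_2$ by their conditional means $\bar f_1,\bar f_2$ given the covariates. By conditional independence, the covariance is unchanged. For $0<\zeta\le1$ and $x\ge0$, we have $x^\gamma\le\zeta^\gamma+x/\zeta$. By infimal convolution, $\bar f_1$ is therefore within $C|I|\zeta^\gamma$ of a function bounded by $1$ with Lipschitz constant $\mathrm{Lip}f_1+C/\zeta$. The same holds for $\bar f_2$. If the covariates satisfy (H3) with constant $L_0$, the choice $\zeta=e^{-j/(4L_0)}$ gives (H3) for $P_\omega$, with a constant independent of $r$ and $\omega$.

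Let $E=\{r_n>r\}=\{nr^\kappa\phi_s(r)<1\}$, which we may assume has positive measure. Take $\nu=\mu(\cdot\mid E)$ in Lemma 3. Let $s\in E$ with $\psi_k(s)=1$, so that $\{\psi_k>0\}\subset B(s,r)$. If $\omega,\omega'$ differ only at $k$, conditioning on the covariates bounds the Kullback–Leibler divergence of the two samples by
$$16n\delta^2a\,\phi_s(r)\le\tfrac14nr^\kappa\phi_s(r)<\tfrac14 .$$
The two hazards at $s$ differ by $2\delta$. By the two-point inequality, the average over $\omega$ of $\mathbb E_\omega|\check\lambda^s-\lambda^s|^p$ is at least $c\delta^p$, for any estimator. Integrate over $E\cap\mathcal C$. $\square$

**Proof of Lemma 5.** For (a), apply Markov's inequality to $\phi_s(r)^{-u}$, with $u$ so small that $M(u)<u(M'(0+)+\eta)$.

Part (b) is the Gärtner–Ellis argument. For small $v>0$, the sets $\{\phi_s(r)>r^{\alpha-\eta}\}$ and $\{\phi_s(r)<r^{\alpha+\eta}\}$ contribute to $\int\phi_s(r)^{-u}d\mu$ at most
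$$r^{-M(u-v)-v(\alpha-\eta)+o(1)}\quad\text{and}\quad r^{-M(u+v)+v(\alpha+\eta)+o(1)},$$
respectively. Both are negligible against the total $r^{-M(u)+o(1)}$. The remaining set therefore has measure at least $r^{u(\alpha+\eta)-M(u)+o(1)}$, and $u<1$. $\square$

**Proof of Lemma 6.** For $u<u_p$, Markov's inequality gives
$$r^{p\gamma_1}\mu(r_n>r)\le n^{-u}r^{p\gamma_1-\kappa u}\int\phi_s(r)^{-u}d\mu .$$
The right side is summable over dyadic $r\le1$, so $\|\varepsilon_n\|_p^p\le Cn^{-u}$.

Conversely, suppose that $\|\varepsilon_n\|_p^p\le Cn^{-v}$ for all $n$, with $v>0$. Since $r_n\ge n^{-1/\kappa}$, we have $v\le p\gamma_1/\kappa$. Let $z\ge1$, $r\le1$ and $n=\lfloor zr^{-\kappa}\rfloor$. Then $\phi_s(r)<1/z$ implies $r_n(s)>r$, so
$$\mu\{1/\phi_s(r)>z\}\le C(z/z_0)^{-v},\qquad z_0=r^{\kappa-p\gamma_1/v}\ge1 .$$
For $u<v$, integration gives $\int\phi_s(r)^{-u}d\mu\le Cz_0^u$. Thus $M(u)+\kappa u\le up\gamma_1/v<p\gamma_1$, and hence $v\le u_p$. This identifies the lower limit.

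For the second assertion, take $u<u_p$ at which $\alpha=M'(u)$ exists. For small $\eta$, define $r$ by $nr^{\kappa+\alpha-\eta}=1/2$. Lemma 5(b) gives $\|\varepsilon_n\|_p^p\ge r^{p\gamma_1+\alpha u-M(u)+\eta}$. Letting $\eta\downarrow0$,
$$\limsup_n\frac{-\log\|\varepsilon_n\|_p^p}{\log n}\le u+\frac{p\gamma_1-\kappa u-M(u)}{\kappa+\alpha}.$$
By (3), the right side tends to $u_p$ as $u\uparrow u_p$. $\square$

**Proof of Lemma 7.** For $0<u<1$ and any grid of cubes $Q$ of side $r$,
$$\int\phi_s(\sqrt d\,r)^{-u}d\mu\le\sum_Q\mu(Q)^{1-u}\le C\int\phi_s(r)^{-u}d\mu . \tag{A3}$$
The first inequality holds because $Q\subset B(s,\sqrt d\,r)$ for $s\in Q$. For the second, Hölder's inequality bounds the middle sum by
$$\Big(\sum\mu(Q)\mu(3Q)^{-u}\Big)^{1-u}\Big(\sum\mu(3Q)^{1-u}\Big)^u.$$
Now use $\phi_s(r)\le\mu(3Q)$ on $Q$, and $\sum\mu(3Q)^{1-u}\le3^d\sum\mu(Q)^{1-u}$.

*The partition.* Call a dyadic cube $Q$ of side $l_Q\le1$ heavy if $nl_Q^\kappa\mu(Q)>1$. Starting from the unit cubes, subdivide until no cube is heavy. The final cubes, called leaves, have side at least $n^{-1/\kappa}/2$. Fix a large $A$. By averaging, shift the grid so that the points within $n^{-A}$ of a face at the finest possible level have $\mu$-measure at most $Cn^{1/\kappa-A}$.

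For a leaf of positive mass, put $\epsilon_Q=(n\mu(Q))^{-\gamma_1/\kappa}\ge l_Q^{\gamma_1}$. If $\epsilon_Q\ge1$, estimate $\lambda$ by zero on $Q$.

*The estimator on the other leaves.* Form the Gram matrix in $L^2(\mu(\cdot\mid Q))$ of the monomials of degree less than $\gamma_1$ in $(s-s_Q)/l_Q$, where $s_Q$ is the center. Its eigenvectors with eigenvalues at least $n^{-2}$ give boundedly many orthonormal polynomials $e_j$, with $|e_j|\le Cn$ on $Q$. By Taylor's formula, $s\mapsto g^s(t)$ is within $C(l_Q^{\gamma_1}+1/n)$ of their span.

Let $\theta_H=\epsilon_Q^{1/\gamma_2}$ and $\chi_Q(s)=1\wedge n^A\mathrm{dist}(s,Q^c)$. Estimate the $j$-th coefficient by
$$\frac1{n\mu(Q)}\sum_i\chi_Q(S_i)e_j(S_i)\theta_H^{-1}H_i'.$$
For large $A$, its bias is $O(\epsilon_Q)$. Each summand has second moment at most $C\mu(Q)/\theta_H$, and its supremum and Lipschitz constant are polynomial in $n$. Use Cauchy–Schwarz at lags up to $C\log n$, and (H3) beyond. The variance is then at most $C\log n/(n\mu(Q)\theta_H)=C\epsilon_Q^2\log n$.

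Estimate $G^s(t)$ in the same way, with $H_i$ in place of $\theta_H^{-1}H_i'$. Clip the estimates of $g$ and $1-G$ to $[0,L]$ and $[1/L,1]$, and take their ratio.

*The risk.* Since $p\le2$, Jensen's inequality gives $R_{n,p}^p\le C\log n\sum_Q\mu(Q)\epsilon_Q^p$. Each term is increasing in $\mu(Q)$, because $p\gamma_1<\kappa$. Leaves of side $1$ contribute $O(1/n)$. Replace every other leaf by its parent $Q'$, which is heavy and thus satisfies
$$\mu(Q')(n\mu(Q'))^{-p\gamma_1/\kappa}\le n^{-u}\,l_{Q'}^{\,p\gamma_1-\kappa u}\mu(Q')^{1-u}.$$
Each parent occurs at most $2^d$ times. By (A3) and $u<u_p$, the sum of the right side over all dyadic cubes is $O(n^{-u})$. $\square$

## Appendix B

**Proof of Lemma 8.** If $m=0$, the error is at least $1/2$. Otherwise put $Y_i=\theta_H^{-1}H_i'-\lambda^s(1-H_i)$ and
$$U=\sum w_iY_i=\widehat g_\theta-\lambda^s(1-\widehat G_\theta).$$
Then $|\widehat\lambda^s_\theta-\lambda^s|\ge|U|\wedge\frac12$. Condition on the covariates. By symmetry $\mathbb EH_i=1/2$, so $\mathbb EU=-\Upsilon$.

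Let $I$ index the $\lceil1/\theta_H\rceil$ largest positive weights, or all of them if there are fewer. Put $V=\sum_{i\in I}w_i$. The densities lie in $[1/8,3/8]$ near $t$. Hence the event that $|T_i-t|>\theta_H$ for all $i\in I$ has probability at least $c$. Condition on it as well.

The $Y_i$ remain independent. For $i\in I$, the mean of $Y_i$ drops by at least $1/8$, so the new mean of $U$ is at most $-\Upsilon-V/8$. For $i\notin I$, we have $\mathrm{Var}\,Y_i\ge c/\theta_H$. The new variance therefore satisfies
$$\sigma^2\ge c(1-V)^2/(m\theta_H).$$

For $i\notin I$ we have $w_i\le\theta_HV$, and for $i\in I$ we have $|Y_i|\le1$. Every summand $w_iY_i$ is thus bounded by $CV$. It follows that
$$\mathbb EU^4\le C\big((\mathbb EU)^4+\sigma^4+V^2\sigma^2\big)\le C(\mathbb EU^2)^2 .$$
By the Paley–Zygmund inequality, with probability at least $c$,
$$|U|\ge c\big(\Upsilon+V+(1-V)(m\theta_H)^{-1/2}\big).$$
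This implies the claim. $\square$

**Proof of Lemma 9.**

*Step 1: the sparse set.* We claim that some $u\in(0,p/2)$ has $\alpha=M'(u)\le y$ and
$$\alpha u-M(u)+\tfrac p2(y-\alpha)<p\gamma_1. \tag{B1}$$
By the definition of $y^*$, the left side is at most $p\gamma_1-(y^*-y)u+(p/2-u)(y-\alpha)$. If $M'$ takes the value $y$ on $(0,p/2)$, choose such a point. Otherwise $M'<y$ there, by continuity, and any $u$ close to $p/2$ will do.

Reverse doubling gives $\phi_s(r)\le Cr^c$ uniformly in $s$, so $M(u)>0$. Choose $0<\eta<M(u)/4$ so that (B1) remains true after adding $3\eta$ to the left side. Let $C_0\ge1$ be a large constant, and set
$$E=\{s:\phi_s(3C_0r)\le(3C_0r)^{\alpha-\eta}\}.$$
By Lemma 5(b), $\mu(E)\ge cr^{\alpha u-M(u)+\eta}$. Apply Lemma 3 with $\nu=\frac12(\mu+\mu(\cdot\mid E))$. Then $\mu(\mathcal C)\ge4/5$ and $\mu(\mathcal C\mid E)\ge4/5$.

*Step 2: conditioning on the covariates.* Let $n_s(x)$ be the number of the $S_i$ in $B(s,x)$. Define
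$$E_1=\{s\in E\cap\mathcal C:n_s(C_0r)\le nr^{\alpha-2\eta}\},$$
$$E_2=\Big\{s\in\mathcal C:n_s(r)\le\tfrac12\sum_iK\big(\|s-S_i\|/(C_0r)\big)\Big\}.$$
By Markov's inequality and Fubini's theorem, $\mu(E_1)\ge\mu(E)/2$ with probability tending to one.

By Lemma 5(a), $n\phi_s(r)\ge r^{-\gamma_1/\gamma_2}$ outside a set of measure $o(1)$. For such $s$, apply Lemma 1 to the kernel and to a Lipschitz function between the indicators of $B(s,r)$ and $B(s,2r)$. With probability $1-o(1)$, uniformly in these $s$,
$$n_s(r)\le2n\phi_s(2r),\qquad\sum_iK\big(\|s-S_i\|/(C_0r)\big)\ge\tfrac12K(\tfrac12)\,n\phi_s(C_0r/2).$$
For large $C_0$, reverse doubling then gives $\mu(E_2)\ge1/2$ with probability tending to one.

Fix covariates for which both bounds hold. This also fixes $\Gamma_n$. The remaining randomness consists of the bits $\omega_k$ and of independent uniform variables that generate the $T_i$.

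*Step 3: one pair of bandwidths at one point.* A point $s\in\mathcal C$ has $f_\omega(s)=1$ with probability $1/2$. We apply Lemma 8 in three cases.

1. Suppose that $\theta_K\le C_0r$ and $\theta_H\le C_0a$. For $s\in E_1$, we have $m\theta_H\le C_0r^{\alpha-y-2\eta}$. The error is at least $cr^{(y-\alpha)/2+\eta}$ with probability at least $c$.

2. Suppose that $\theta_H>C_0a$. Then $|\beta|\le2\|H'\|_\infty a/\theta_H\le1/2$, so $\Upsilon\ge\delta/2$. For $s\in E_2$, the error is at least $c\delta$ with probability at least $c$.

3. Suppose that $\theta_K>C_0r$. For $s\in E_2$, the set $\{\psi_k>0\}$ that contains $s$ carries at most half of the weight. By the symmetry $\omega_j\mapsto1-\omega_j$ of the other bits, $\sum w_if_\omega(S_i)\le3/4$ with conditional probability at least $1/2$. Then $\Upsilon\ge\delta/4$, and the conclusion of case 2 holds again.

*Step 4: all pairs at once.* Fix $\theta\in\Gamma_n$. Let $\nu_\theta$ be $\mu$ conditioned on $E_1$ in case 1, and on $E_2$ otherwise. Let $X_s$ be the indicator that the error at $s$ reaches the level found in Step 3. Then $X=\int X_s\,\nu_\theta(ds)$ has $\mathbb EX\ge c$.

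Call two points neighbors if their distance is at most $2\theta_K+r$. If $s,s'$ are not neighbors, then $X_s$ and $X_{s'}$ depend on disjoint sets of bits and uniform variables. The neighbors of any point of the conditioning set have $\nu_\theta$-measure at most $n^{-c}$. In case 1, this holds because that measure is at most
$$Cr^{\alpha-\eta}/\mu(E)\le Cr^{M(u)-2\eta}.$$
In the other cases, it follows from $\phi_s(x)\le Cx^c$ and $\theta_K\le n^{-1/A}$.

Expand $\mathbb E(X-\mathbb EX)^{2j}$ as an integral over $2j$ points. The integrand vanishes if some point has no neighbor among the others. Otherwise the neighbor graph has a spanning forest with at least $j$ edges. Hence
$$\mathbb E(X-\mathbb EX)^{2j}\le C_jn^{-cj}.$$
Choose $j$ with $cj>A+1$. By Markov's inequality and a union bound, with probability tending to one, $X\ge\mathbb EX/2$ for every $\theta\in\Gamma_n$.

On this event, in cases 2 and 3, $\|\widehat\lambda_\theta-\lambda\|_p^p\ge c\delta^p$. In case 1, by (B1) and the choice of $\eta$,
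$$\|\widehat\lambda_\theta-\lambda\|_p^p\ge c\,r^{\alpha u-M(u)+p(y-\alpha)/2+3\eta}\ge c\,r^{p\gamma_1}\ge c\delta^p .\qquad\square$$
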